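\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\spn}[1]{\|#1\|_{sp}}

\title{Bellman equations for nonhomogeneous Markov processes\\ and a telescoping series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Stettner's paper \emph{Long run control of nonhomogeneous Markov processes} solves the recursion $w_n=T_nw_{n+1}$ for Lipschitz operators under a summability condition. We obtain the whole theorem by substituting twice into one inequality. Under the ergodicity and kernel ratio assumptions of that paper we then derive existence, uniqueness and continuity in the risk parameter of bounded normalized solutions to the average reward and risk sensitive Bellman equations. No variational formula is needed. Pointwise stability of the Poisson equations is also shown for kernels continuous in variation, with a stronger ratio assumption in the risk sensitive case.
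\end{abstract}

\section{Introduction}

Consider a discrete time controlled Markov process $(X_n)$ on a Polish space $E$ with Borel $\sigma$-field $\mathcal E$. Controls are taken from a compact metric space $U$. If control $a$ is applied in state $x$ at time $n\ge0$, the reward is $c_n(x,a)$ and the next state has law $\bP_n^a(x,\cdot)$. Let $C(E)$ and $B(E)$ be the spaces of bounded continuous and of bounded Borel functions. Each $c_n$ is bounded and continuous. Except in Section 5 the kernels are Feller: $\int f(y)\bP_n^a(x,dy)$ is continuous in $(x,a)$ for $f\in C(E)$. A strategy $V=(a_n)$ is evaluated by the average reward or, for a risk parameter $\gamma\ne0$, by its risk sensitive version:
\[
J_x^0(V)=\liminf_{n\to\infty}\frac1n\,\bE_x^V\sum_{i<n}c_i(X_i,a_i),\qquad
J_x^\gamma(V)=\liminf_{n\to\infty}\frac1{n\gamma}\ln\bE_x^V\exp\Big\{\gamma\sum_{i<n}c_i(X_i,a_i)\Big\}.
\]
For a probability measure $\mu$ put $L_\mu^0v=\mu(v)=\int v\,d\mu$, and $L_\mu^\gamma v=\gamma^{-1}\ln\mu(e^{\gamma v})$ for $\gamma\neq0$. Both problems lead to the Bellman equation
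\begin{equation}\label{bel}
w_n+\lambda_n=T_n^\gamma w_{n+1}\quad(n\ge0),\qquad
T_n^\gamma v(x):=\max_{a\in U}\big[c_n(x,a)+L^\gamma_{\bP_n^a(x,\cdot)}v\big],
\end{equation}
with unknown $w_n\in C(E)$ and $\lambda_n\in\bR$.

Write $\spn v=\sup v-\inf v$ and fix $\bar x\in E$. The quotients $C_{sp}(E)$ and $B_{sp}(E)$ of $C(E)$ and $B(E)$ by the constants are Banach spaces, since $\|v\|_\infty\le\spn v\le2\|v\|_\infty$ when $v(\bar x)=0$. We call a solution \emph{normalized} if $w_n(\bar x)=0$ for all $n$, and \emph{bounded} if $\sup_n\spn{w_n}<\infty$. Such solutions matter because they give the optimal value $\liminf_n n^{-1}\sum_{i<n}\lambda_i$ and an optimal Markov strategy \cite[Theorem 1]{S}.

Average criteria for nonhomogeneous models were studied, among others, in \cite{PBS} and \cite{GHZ}. Stettner \cite{S} treats both functionals through one theorem on sequences of Lipschitz operators \cite[Theorem 2]{S}. His proof bounds the value iterates by a recursion, deduces a Cauchy property from that bound, passes to the limit, and then gives separate arguments for the error estimate and for uniqueness. We observe that the series assumed finite in the theorem majorizes, term by term, the increments of value iteration. Convergence and the bound thus become a single step. The error estimate and uniqueness become a second step, which uses the same inequality.

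Summing increments is Banach's device, and no novelty is claimed for it. It was applied to backward compositions of random maps by Diaconis and Freedman \cite{DF}. The closest deterministic results are \cite[Proposition 3.11]{LDV}, which assumes a compact invariant set and summable products of Lipschitz constants, and \cite[Lemma 2.5]{I}, which assumes a common contraction constant and works through the fixed points of the individual maps; see also \cite[Theorem 3]{LY}. These statements do not cover Stettner's theorem, and the proof below needs none of those ingredients.

In risk sensitive control, the scheme of combining a local span contraction with a bound on the iterates comes from \cite{DMS}; see also \cite{S23,PS}. In \cite{S} the local contraction is taken from the argument of \cite{S23}, which uses the entropy variational formula separately for each sign of $\gamma$. The case $\gamma=0$ is handled by the Hahn decomposition, and the limit $\gamma\to0$ by Hoeffding's lemma. Here the familiar formula for the derivative of a logarithmic moment generating function does all three jobs.

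Section 2 proves the main theorem. Section 3 solves \eqref{bel} under the assumptions of \cite{S}, and Section 4 treats the dependence on $\gamma$. Section 5 concerns fixed Markov controls. Its result is weaker than what is asserted in \cite[Section 5]{S}, and examples show that the stronger assertions fail. No result of the cited papers is used in the proofs.

\section{Main technical theorem}

Let $\mathcal X$ be a Banach space, let $D_n\subset\mathcal X$ be closed sets containing $0$, and let $T_n:D_{n+1}\to D_n$ for $n\ge0$. Given numbers $\Delta_n,b_n\ge0$, put for $k\ge n$
\[
v_n^k=T_n\cdots T_{k-1}0,\qquad \Delta_{n,k}=\Delta_n\cdots\Delta_{k-1}\qquad(v_n^n=0,\ \Delta_{n,n}=1).
\]

\begin{theorem}\label{main}
Consider the following conditions, each required for all $n$:
\begin{enumerate}
\item[(i)] $\|T_nv-T_nv'\|\le\Delta_n\|v-v'\|$ for $v,v'\in D_{n+1}$;
\item[(ii)] $\|T_n0\|\le b_n$;
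\item[(iii)] $\Delta_{n,k}\to0$ as $k\to\infty$;
\item[(iv)] $R_n:=\sum_{k\ge n}\Delta_{n,k}b_k<\infty$.
\end{enumerate}
Under (i), (ii) and (iv) the limits $w_n=\lim_kv_n^k\in D_n$ exist and satisfy
\begin{equation}\label{concl}
w_n=T_nw_{n+1},\qquad \|w_n\|\le R_n,\qquad \|w_n-v_n^k\|\le\Delta_{n,k}\|w_k\|.
\end{equation}
If (iii) holds too, every bounded sequence $z_n\in D_n$ with $z_n=T_nz_{n+1}$ equals $(w_n)$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{S} is the case $D_n=\mathcal X=C_{sp}(E)$, $b_n=\spn{c_n}$, with (iii) assumed throughout. Uniqueness is proved there, as here, among bounded sequences. This restriction is needed. For a two state chain without rewards that switches with probability $1/4$ we have $T_n^0v=v/2$ in $C_{sp}(E)$, so $z_n=2^nv$ is a solution for every $v$.
\end{remark}

\begin{proof}
By (i), for $k\ge n$ and $z\in D_k$,
\begin{equation}\label{key}
\|T_n\cdots T_{k-1}z-v_n^k\|\le\Delta_{n,k}\|z\|.
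\end{equation}
Take $z=T_k0$. Then $\|v_n^{k+1}-v_n^k\|\le\Delta_{n,k}b_k$, which is the general term of $R_n$. Hence
\[
w_n:=\sum_{k\ge n}(v_n^{k+1}-v_n^k)=\lim_kv_n^k
\]
exists and $\|w_n\|\le R_n$. Letting $k\to\infty$ in $v_n^k=T_nv_{n+1}^k$ gives $w_n=T_nw_{n+1}$.

Now take $z=z_k$, where $(z_n)$ is any solution. Then $\|z_n-v_n^k\|\le\Delta_{n,k}\|z_k\|$. For $(z_n)=(w_n)$ this is the last claim in \eqref{concl}. For bounded $(z_n)$, under (iii), it gives $z_n=\lim_kv_n^k=w_n$.
\end{proof}

The next statement contains Corollary 3 and Proposition 4 of \cite{S}.

\begin{corollary}\label{cor}
Let the operators $T_n$ act on $C(E)$, or on $B(E)$, and commute with the addition of constants. Suppose that the induced maps of the quotient space send $D_{n+1}$ into $D_n$ and satisfy (i), (ii) and (iv). Then the equations $w_n+\lambda_n=T_nw_{n+1}$ have a normalized solution satisfying \eqref{concl} in the quotient space. If also (iii) holds and $\sup_nR_n<\infty$, it is the only bounded normalized solution whose classes lie in the sets $D_n$.
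\end{corollary}

\begin{proof}
Solutions in the quotient space correspond one to one to normalized solutions: take the representatives vanishing at $\bar x$ and $\lambda_n=T_nw_{n+1}(\bar x)$.
\end{proof}

\section{Applications}

From now on $b_n=\spn{c_n}$, the span being taken over $E\times U$. By the Feller property and compactness of $U$, the operator $T_n^\gamma$ maps $C(E)$ into itself. It commutes with the addition of constants, and $T_n^\gamma0=\max_ac_n(\cdot,a)$ satisfies (ii).

For $f\in B(E)$ let $\mu^f(dy)=e^{f(y)}\mu(dy)/\mu(e^f)$. Put $\mathcal P_n=\{\bP_n^a(x,\cdot):x\in E,\ a\in U\}$ and
\[
\delta_n(s)=\sup\big\{\mu^f(B)-\nu^f(B):\ \mu,\nu\in\mathcal P_n,\ B\in\mathcal E,\ \spn f\le s\big\}\in[0,1].
\]
This is nondecreasing in $s$, and $\delta_n(0)$ is Dobrushin's coefficient \cite{D}. Continuous $f$ give the same supremum, because a Borel $f$ is an $L^1(\mu+\nu)$ limit of continuous functions with values in $[\inf f,\sup f]$. In \cite{S} the two measures may be tilted by different functions of span at most $s$. That can only increase $\delta_n(s)$, so the assumptions of this section follow from those made there.

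\begin{lemma}\label{lip}
Let $\gamma\in\bR$ and $s\ge0$. On the set $\{v:|\gamma|\spn v\le s\}$ the operator $T_n^\gamma$ is Lipschitz in the span norm with constant $\delta_n(s)$. In particular it is nonexpansive on $C_{sp}(E)$. Moreover
\begin{equation}\label{gap}
1-\delta_n(s)\ge e^{-s}(1-\delta_n(0)).
\end{equation}
\end{lemma}

\begin{proof}
For $v,v'$ in this set let $h=v-v'$ and $f_t=\gamma(v'+th)$, so that $\spn{f_t}\le s$ for $t\in[0,1]$. Differentiating $t\mapsto L_\mu^\gamma(v'+th)$ gives, for every real $\gamma$,
\begin{equation}\label{der}
L_\mu^\gamma v-L_\mu^\gamma v'=\int_0^1\mu^{f_t}(h)\,dt.
\end{equation}
A difference of two maxima lies between the infimum and the supremum of the differences. So all values of $T_n^\gamma v-T_n^\gamma v'$ lie between the infimum and the supremum of \eqref{der} over $\mu\in\mathcal P_n$. The Lipschitz bound follows, since for $\mu,\nu\in\mathcal P_n$
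\[
\mu^{f_t}(h)-\nu^{f_t}(h)=\int_{\inf h}^{\sup h}\big[\mu^{f_t}(h>r)-\nu^{f_t}(h>r)\big]\,dr\le\delta_n(s)\spn h.
\]
Finally, $\spn f\le s$ implies $\mu^f\ge e^{-s}\mu$. Hence $\mu^f(B^c)+\nu^f(B)\ge e^{-s}(\mu(B^c)+\nu(B))$, and taking infima gives \eqref{gap}.
\end{proof}

We first recover \cite[Theorem 6]{S}.

\begin{theorem}\label{neutral}
If $\Delta_n=\delta_n(0)$ satisfies (iii) and $R:=\sup_nR_n<\infty$, then \eqref{bel} with $\gamma=0$ has exactly one bounded normalized solution.
\end{theorem}

\begin{proof}
Use Lemma \ref{lip} with $\gamma=s=0$ and Corollary \ref{cor} with $D_n=C_{sp}(E)$.
\end{proof}

For the risk sensitive equation we assume, as in \cite{S}, that there are finite constants $K_n$ with
\begin{equation}\label{ratio}
\bP_n^a(x,\cdot)\le K_n\bP_n^a(x',\cdot)\qquad(x,x'\in E,\ a\in U).
\end{equation}
The integrals of $e^{\gamma v}$ against these two measures then differ by a factor of at most $K_n$. Taking logarithms and maximizing over $a$, we get the bound of \cite[Lemma 8]{S}:
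\begin{equation}\label{range}
|\gamma|\,\spn{T_n^\gamma v}\le|\gamma|b_n+\ln K_n\qquad(v\in C(E)).
\end{equation}
The case $\Gamma=|\gamma|$ of the next result is \cite[Theorem 9]{S}.

\begin{theorem}\label{risk}
Assume \eqref{ratio}, fix $\Gamma>0$ and put $m_n=\Gamma b_n+\ln K_n$. Suppose that $\Delta_n=\delta_n(m_n)$ satisfies (iii) and that $R:=\sup_nR_n<\infty$. Then for each $|\gamma|\le\Gamma$ equation \eqref{bel} has exactly one bounded normalized solution $(w_n^\gamma,\lambda_n^\gamma)$. Furthermore
\begin{equation}\label{rate}
\spn{w_n^\gamma-T_n^\gamma\cdots T_{k-1}^\gamma0}\le2R\prod_{j=n}^{k-1}\big(1-e^{-2\Gamma R}(1-\Delta_j)\big),
\end{equation}
and the right hand side tends to $0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Fix $A\ge R$ and let $D_n=\{v:\spn v\le R_n+A\}$. We check that $T_n^\gamma$ maps $D_{n+1}$ into $D_n$. If $|\gamma|R>m_n$, then \eqref{range} gives $\spn{T_n^\gamma v}\le R\le A$ for every $v$. Suppose that $|\gamma|R\le m_n$. Any $v\in D_{n+1}$ is within distance $A$ of some $v'$ with $\spn{v'}\le R_{n+1}$. Since $|\gamma|\spn{v'}\le m_n$, Lemma \ref{lip} yields
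\[
\spn{T_n^\gamma v}\le A+\spn{T_n^\gamma v'}\le A+b_n+\Delta_nR_{n+1}=A+R_n.
\]

Elements of $D_{n+1}$ have span at most $2A$, and $\delta_n(0)\le\Delta_n$. So by Lemma \ref{lip} condition (i) holds with the constants
\[
q_n=1-\theta(1-\Delta_n),\qquad\theta=e^{-2\Gamma A}.
\]
For numbers in $[0,1]$, condition (iii) is equivalent to $\sum_n(1-\Delta_n)=\infty$, so it passes to $(q_n)$. So does (iv). Indeed, $S_n=R_n+R/\theta$ satisfies
\[
b_n+q_nS_{n+1}\le b_n+R_{n+1}+R/\theta-(1-\Delta_n)R\le b_n+\Delta_nR_{n+1}+R/\theta=S_n,
\]
and iteration gives $\sum_{k\ge n}q_n\cdots q_{k-1}b_k\le S_n\le R+R/\theta$.

Corollary \ref{cor} now gives a unique normalized solution in the sets $D_n$. It is the limit of value iteration, so it does not depend on $A$. Any bounded solution lies in these sets for large $A$, which proves uniqueness. Finally, \eqref{concl} with $A=R$ gives \eqref{rate}.
\end{proof}

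\begin{remark}\label{ex}
If the hypothesis is stated with $\delta_n(m_{n+1})$ in place of $\delta_n(m_n)$, existence and uniqueness are immediate: use \eqref{range}, Lemma \ref{lip} and Corollary \ref{cor} with $D_n=\{v:|\gamma|\spn v\le m_n\}$. The extra lines above serve to keep the hypothesis as it stands in \cite{S}.

They replace the claim in \cite[Lemma 8]{S} that $T_n^\gamma$ is a contraction on all of $C_{sp}(E)$, which can fail. Let $E=U=\{0,1,2\}$ and $\gamma=1$. Let $\bP_n^a(x,\cdot)=(\varepsilon_0+\varepsilon_a)/2$, where $\varepsilon_y$ is the unit mass at $y$. Put $c_n(x,a)=1$ if $x=a\ne0$, and $c_n(x,a)=0$ otherwise. Then $K_n=b_n=1$, and the proof of \eqref{gap} gives $\delta_n(1)\le1-1/(2e)$ with either definition of $\delta_n$. For $v=(-N,1,0)$ and $v'=(-N,0,0)$ we have $\spn{v-v'}=1$. However $T_n^1v'(1)=T_n^1v'(2)$, while $T_n^1v(1)-T_n^1v(2)\to1$ as $N\to\infty$.
\end{remark}

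\section{Continuity with respect to the risk parameter}

When its assumptions hold for every $\Gamma>0$, the following result gives \cite[Theorem 10]{S}. The point $\gamma=0$ needs no separate treatment.

\begin{theorem}
Under the assumptions of Theorem \ref{risk}, for each $n$ the maps $\gamma\mapsto w_n^\gamma\in(C(E),\|\cdot\|_\infty)$ and $\gamma\mapsto\lambda_n^\gamma$ are continuous on $[-\Gamma,\Gamma]$. In particular $w_n^\gamma(x)$ is jointly continuous in $(x,\gamma)$.
\end{theorem}

\begin{proof}
By \eqref{der}, $L_\mu^\gamma$ is nonexpansive in the supremum norm and $L_\mu^\gamma v=\int_0^1\mu^{t\gamma v}(v)\,dt$. The derivative of $r\mapsto\mu^{rv}(v)$ is the variance of $v$ under $\mu^{rv}$, which is at most $\spn v^2$. Therefore
\[
\|T_n^\gamma v-T_n^\beta v'\|_\infty\le|\gamma-\beta|\,\spn v^2+\|v-v'\|_\infty .
\]
Thus each iterate $T_n^\gamma\cdots T_{k-1}^\gamma0$ is continuous in $\gamma$ in the supremum norm. By \eqref{rate} these iterates, normalized at $\bar x$, converge to $w_n^\gamma$ uniformly on $E\times[-\Gamma,\Gamma]$. Hence $w_n^\gamma$ is continuous in $\gamma$, and so is $\lambda_n^\gamma=T_n^\gamma w_{n+1}^\gamma(\bar x)$.
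\end{proof}

\section{Stability with respect to Markov controls}

In place of the Feller property, assume now that the kernels are Borel in $(x,a)$ and that $a\mapsto\bP_n^a(x,\cdot)$ is continuous in total variation for all $n$ and $x$. For a fixed $\gamma$ and a sequence $u=(u_n)$ of Borel maps $E\to U$, the Poisson equation in $B(E)$ is
\begin{equation}\label{pois}
w_n+\lambda_n=T_n^{\gamma,u}w_{n+1},\qquad
T_n^{\gamma,u}v(x):=c_n(x,u_n(x))+L^\gamma_{\bP_n^{u_n(x)}(x,\cdot)}v .
\end{equation}

\begin{theorem}\label{stab}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma=0$ and the assumptions of Theorem \ref{neutral} are satisfied;
\item[(b)] $|\gamma|\le\Gamma$ and the assumptions of Theorem \ref{risk} are satisfied with constants $K_n$ such that $\bP_n^a(x,\cdot)\le K_n\bP_n^{a'}(x',\cdot)$ for all $x,x',a,a'$.
\end{enumerate}
Then \eqref{pois} has exactly one bounded normalized solution $(w_n^u,\lambda_n^u)$. If $u_n^j(x)\to u_n(x)$ as $j\to\infty$ for all $n$ and $x$, then $w_n^{u^j}(x)\to w_n^u(x)$ and $\lambda_n^{u^j}\to\lambda_n^u$ for all $n$ and $x$.
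\end{theorem}

\begin{proof}
Condition (ii), Lemma \ref{lip} and, in case (b), inequality \eqref{range} hold for $T_n^{\gamma,u}$ on $B(E)$, by the same arguments with the maximum omitted. The proofs of Theorems \ref{neutral} and \ref{risk} therefore give existence, uniqueness and $\spn{w_n^u}\le2R$. By \eqref{concl} or \eqref{rate}, the normalized value iterates converge to $w_n^u(x)$ uniformly in $x$ and $u$.

Let $g_j\to g$ boundedly and pointwise, and let $\mu_j\to\mu$ in variation. Then
\[
|\mu_j(g_j)-\mu(g)|\le\|\mu_j-\mu\|_{var}\|g_j\|_\infty+|\mu(g_j-g)|\to0 .
\]
Taking $g_j=v_j$ or $g_j=e^{\gamma v_j}$, we see that $T_n^{\gamma,u^j}v_j\to T_n^{\gamma,u}v$ boundedly and pointwise whenever $v_j\to v$ in that sense. By induction each value iterate converges in that sense. By the uniform approximation so does $w_n^{u^j}$, and then $\lambda_n^{u^j}=T_n^{\gamma,u^j}w_{n+1}^{u^j}(\bar x)\to\lambda_n^u$.
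\end{proof}

\begin{remark}
Section 5 of \cite{S} also asserts convergence in the span norm and convergence of the functionals. Neither holds in general. Take $E=U=[0,1]$, $\bar x=0$, $\bP_n^a(x,\cdot)=\varepsilon_0$ and $c_n(x,a)=a$, so that $w_n^u=u_n-u_n(0)$. The controls $u_n^j=\mathbf 1_{(0,1/j)}$ tend to $0$ pointwise, but $\spn{w_n^{u^j}}=1$. The controls $u_n^j\equiv\mathbf 1_{\{n\ge j\}}$ also tend to $0$, but $J_x^\gamma(u^j)=1$ and $J_x^\gamma(0)=0$.

Nor can the ratio condition in (b) be replaced by \eqref{ratio}, as in \cite[Proposition 12]{S}. In the model of Remark \ref{ex} take $\bar x=0$ and $u_n(x)=x$. For a normalized solution, \eqref{pois} at $x=0$ gives $\lambda_n=0$. At $x=1$ it shows that $y_n=e^{w_n(1)}$ satisfies $y_n=\frac e2(1+y_{n+1})>1+y_{n+1}$ for all $n$. No positive sequence does so.
\end{remark}

\end{document}
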